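\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{url}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\renewcommand{\O}{\operatorname{O}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Tens}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Kauers--Moosbauer--Wood Bound\\ for Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the complexity bound of Kauers, Moosbauer and Wood for
their matrix multiplication algorithm, which recursively splits a product into
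rectangular products that are smaller in all three dimensions. The proof
consists of one invariant and one summation over the recursion tree. It also
removes their assumption of a large threshold for switching to the standard
algorithm. For their $6\times6$ decomposition with exponent $2.8019$, the
required threshold drops from more than $3\cdot10^9$ to~$3$.
\end{abstract}

\noindent\textbf{Keywords:} Bilinear complexity; Matrix multiplication;
Divide-and-conquer recurrences

\section{Introduction}\label{sec:introduction}

Strassen's algorithm~\cite{STRASSEN} reduces a matrix product to seven products
of half the size, and its exponent $\log_2 7$ can be read off from a recurrence
in one variable. Sch\"onhage~\cite{SCHONHAGE} and Romani~\cite{ROMANI} obtained
bounds on the exponent $\omega$ of matrix multiplication from identities
involving products of several different shapes, and Alman and Li~\cite{ALMANLI}
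treat such identities systematically by means of the asymptotic spectrum. A
recent preprint reaches $\omega\leq9/4$ over the complex numbers~\cite{OPENAI}.
These results concern the limit $\omega$ rather than the cost of a fixed
recursion with a small base case.

Grouping recursive calls into larger products also improves explicit
algorithms, as Schwartz and Zwecher~\cite{SCHWARTZ} showed. Kauers, Moosbauer
and Wood~\cite{KMW} do this at every level of the recursion, and obtain the
exponent $2.8019$ from a $6\times6$ base case. Their main theorem, restated
below as Theorem~\ref{thm:KMW}, bounds the operation count of the resulting
algorithm. The difficulty is that the three dimensions shrink at different
rates and are padded in every step. Their proof, the only one known to us, is
an induction on the product of the dimensions, with two carefully chosen
constants in the hypothesis. Padding creates an error term in each step. This
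term is estimated by an inequality for products of ceilings with a fractional
power, and is then absorbed by assuming a very large threshold.

In this paper we give a proof in which no such error term arises. We compare
every call with the size it would have if all divisions were exact. The two
sizes differ by at most a constant, regardless of the depth, so we can count
with the exact sizes, and for these the sum over the recursion tree telescopes.
This proves the full theorem, and without the large threshold. We only need
that the summands of the decomposition are smaller than the base case in every
dimension, and that the threshold is at least an explicit constant, which is
$5/2$ for the $6\times6$ decomposition.

The tools are classical. Recursion trees were used by Bentley, Haken and
Saxe~\cite{BHS}. For a single ratio, the fact that accumulated rounding errors
stay bounded is part of the proof of the master theorem
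in~\cite[Section~4.6.2]{CLRS}, and it underlies the trick of shifting the
argument of a recurrence~\cite[Section~1.7]{ERICKSON}. Our
identity~\eqref{eq:leaves} is a weighted form of the equality case of Kraft's
inequality~\cite{KRAFT}. The two quantities that we follow through the tree
correspond to the two terms of the induction hypothesis in~\cite{KMW}.
Recurrences with several ratios but only one variable are covered by the
theorem of Akra and Bazzi~\cite{AKRA} and its versions with
rounding~\cite{LEIGHTON,KUSZMAUL,OFFNER}. Our proof does not invoke any of
these results.

\section{Background}\label{sec:background}

Throughout, $K$ is a field, and the matrices to be multiplied have entries in a
$K$-algebra. The tensor $\Tens{n,m,p}$ describes the product of an $n\times m$
matrix with an $m\times p$ matrix, and $s\odot T$ is the direct sum of $s$
copies of~$T$. We need restrictions of tensors only in the following concrete
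form, in which all parameters are positive integers.

\begin{definition}
A \emph{restriction}
\begin{equation}\label{eq:restriction}
  \Tens{n,m,p}\leq\bigoplus_{i=1}^q s_i\odot\Tens{n_i,m_i,p_i}
\end{equation}
consists of linear maps $X_{ij}\colon K^{n\times m}\to K^{n_i\times m_i}$,
$Y_{ij}\colon K^{m\times p}\to K^{m_i\times p_i}$ and
$Z_{ij}\colon K^{n_i\times p_i}\to K^{n\times p}$ such that
\begin{equation}\label{eq:identity}
  \A\B=\sum_{i=1}^q\sum_{j=1}^{s_i}Z_{ij}\bigl(X_{ij}(\A)\,Y_{ij}(\B)\bigr)
\end{equation}
for all $\A\in K^{n\times m}$ and $\B\in K^{m\times p}$. We call it
\emph{shrinking} if $n_i<n$, $m_i<m$ and $p_i<p$ for all~$i$.
\end{definition}

Since~\eqref{eq:identity} is bilinear, it remains true when the entries of $\A$
and $\B$ are replaced by blocks. Applying it recursively gives
Algorithm~\ref{alg}. We call $(N,M,P)$ the \emph{size} of a call.

\begin{algorithm}[ht]
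\caption{The algorithm of~\cite{KMW} for a restriction~\eqref{eq:restriction}
and an integer threshold $N_0\geq1$}\label{alg}
\begin{algorithmic}[1]
  \Require Matrices $\A$ of format $N\times M$ and $\B$ of format $M\times P$
  \Ensure $\A\B$
  \Function{Mult}{$\A,\B$}
    \If{$\min(N,M,P)\leq N_0$}
      \State \Return $\A\B$, using the standard algorithm
    \EndIf
    \State pad with zeros to the size
      $(\lceil N/n\rceil n,\lceil M/m\rceil m,\lceil P/p\rceil p)$
    \State view $\A$ as an $n\times m$ and $\B$ as an $m\times p$ block matrix
    \For{$i=1,\dots,q$ and $j=1,\dots,s_i$}
      \State $\mathbf{C}_{ij}\gets{}$\Call{Mult}{$X_{ij}(\A),Y_{ij}(\B)$}
      \Comment{size $(\lceil N/n\rceil n_i,\lceil M/m\rceil m_i,\lceil P/p\rceil p_i)$}
    \EndFor
    \State \Return $\sum_{i,j}Z_{ij}(\mathbf{C}_{ij})$ with the padding removed
  \EndFunction
\end{algorithmic}
\end{algorithm}

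The \emph{local cost} of a call is the number of arithmetic operations it
performs outside its recursive calls. If it uses the standard algorithm, this
is at most $2NMP$, and one of $N,M,P$ is at most~$N_0$. Otherwise it performs a
fixed number $A$ of additions and scalar multiplications of blocks, each block
having at most $\max(NM,MP,PN)$ entries. In both cases the local cost is at
most
\begin{equation}\label{eq:local}
  (A+2N_0)(NM+MP+PN).
\end{equation}

For a shrinking restriction, we set
\begin{align*}
  \rho&=\min\Bigl(\sum_i s_i\frac{n_im_i}{nm},\ \sum_i s_i\frac{m_ip_i}{mp},\
        \sum_i s_i\frac{p_in_i}{pn}\Bigr),\\
  c&=\max_i\,\max\Bigl(\frac{n-1}{n/n_i-1},\ \frac{m-1}{m/m_i-1},\
        \frac{p-1}{p/p_i-1}\Bigr),
\end{align*}
and we define $\omega_1,\omega_2,\omega_3$ by
\begin{equation}\label{eq:omega}
  \sum_i s_i\Bigl(\frac{n_i}{n}\Bigr)^{\omega_1-2}\frac{m_ip_i}{mp}
  =\sum_i s_i\Bigl(\frac{m_i}{m}\Bigr)^{\omega_2-2}\frac{p_in_i}{pn}
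  =\sum_i s_i\Bigl(\frac{p_i}{p}\Bigr)^{\omega_3-2}\frac{n_im_i}{nm}=1.
\end{equation}
As a function of its real exponent, each sum decreases continuously and
strictly from $\infty$ to~$0$, so the $\omega_k$ exist and are unique.
Evaluating the sums at $2$ shows that $\rho>1$ implies $\omega_k>2$ for
$k=1,2,3$. In this notation, the result we want to prove reads as follows.

\begin{theorem}[Kauers, Moosbauer and Wood {\cite[Theorem~7]{KMW}}]\label{thm:KMW}
Consider a shrinking restriction with $\rho>1$ and $\sum_i s_in_im_ip_i<nmp$,
and a threshold with $N_0>c$ and
\begin{equation}\label{eq:large}
  N_0\geq\Bigl\lceil\Bigl(\frac{\rho-1}{42\max(n,m,p)}\Bigr)^{1/(\max_k\omega_k-3)}\Bigr\rceil.
\end{equation}
Then the number of arithmetic operations of Algorithm~\ref{alg} is
\[
  \O\bigl(NMP(N^{\omega_1-3}+M^{\omega_2-3}+P^{\omega_3-3})\bigr).
\]
\end{theorem}

\section{Pad often, pay once}\label{sec:idea}

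The idea is best seen in an example. The exponent $2.8019$ in~\cite{KMW} comes
from a restriction
\begin{equation}\label{eq:666}
  \Tens{6,6,6}\leq117\odot\Tens{1,1,1}\oplus6\odot\Tens{2,1,1}
  \oplus6\odot\Tens{1,2,1}\oplus6\odot\Tens{1,1,2}.
\end{equation}
Start with $N=1000$ and large $M,P$, and always follow a summand
$\Tens{2,1,1}$. The first dimension then develops as follows.
\begin{center}
\begin{tabular}{l|rrrrrr}
  with padding        & 1000 & 334   & 112   & 38   & 14   & 6\\
  with exact division & 1000 & 333.3 & 111.1 & 37.0 & 12.3 & 4.1
\end{tabular}
\end{center}
The rows stay close because earlier padding shrinks along with the matrix. A
difference $e$ in one column becomes at most $(e+5)/3$ in the next, so it never
exceeds the fixed point $5/2$ of this map. In general the map is
$e\mapsto(e+n-1)n_i/n$, or its analogue for $m$ or~$p$, and $c$ is the largest
of the fixed points. Indeed, the inequality $c\geq(n-1)/(n/n_i-1)$ is the same
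as
\begin{equation}\label{eq:fixed}
  (c+n-1)\frac{n_i}{n}\leq c.
\end{equation}
We therefore keep the tree of calls that the algorithm really makes, but label
it with the numbers of the second row.

\begin{definition}
The \emph{recursion tree} for an input of size $(N,M,P)$ has one node $v$ for
each call. We write $(N_v,M_v,P_v)$ for the size of this call before it pads
its input. The leaves are the calls that use the standard algorithm. Every
inner node has $s_i$ children of \emph{type}~$i$, one for each copy of
$\Tens{n_i,m_i,p_i}$.

The \emph{ideal size} $(x_v,y_v,z_v)$ is $(N,M,P)$ at the root, and for a child
$w$ of $v$ of type $i$ it is
\[
  (x_w,y_w,z_w)=\Bigl(x_v\frac{n_i}{n},\ y_v\frac{m_i}{m},\ z_v\frac{p_i}{p}\Bigr).
\]
\end{definition}

\section{Complexity Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:main}
Consider a shrinking restriction with $\rho>1$, and a threshold $N_0\geq c$.
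Then for all positive integers $N,M,P$, Algorithm~\ref{alg} terminates after
\[
  \O\bigl(N^{\omega_1-2}MP+NM^{\omega_2-2}P+NMP^{\omega_3-2}\bigr)
\]
arithmetic operations. The implied constant depends only on the restriction
and on~$N_0$.
\end{theorem}

This is the bound of Theorem~\ref{thm:KMW} under weaker assumptions, so
Theorem~\ref{thm:KMW} follows.

\begin{lemma}\label{lem:ideal}
For a shrinking restriction and $N_0\geq c$, every node $v$ satisfies
\[
  x_v\leq N_v\leq x_v+c\qquad\text{and}\qquad nx_v\geq1.
\]
The same holds with $(y_v,M_v,m)$ or $(z_v,P_v,p)$ in place of $(x_v,N_v,n)$.
\end{lemma}

\begin{proof}
The claims hold at the root. Suppose they hold at $v$, and let $w$ be a child
of type~$i$. From $N_w=\lceil N_v/n\rceil n_i$ and~\eqref{eq:fixed} we get
\[
  x_w\leq N_v\frac{n_i}{n}\leq N_w\leq(N_v+n-1)\frac{n_i}{n}
  \leq x_w+(c+n-1)\frac{n_i}{n}\leq x_w+c.
\]
As $v$ is not a leaf, we have $N_v\geq N_0+1\geq c+1$, and so
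$nx_w\geq x_v\geq N_v-c\geq1$.\footnote{If one admits non-integer thresholds
$N_0>c$, this step gives the lower bound $\min(1,N_0-c)$ in place of~$1$. Only
the implied constant in Theorem~\ref{thm:main} changes.}
The other two dimensions are treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Along each edge, $x_v$ is multiplied by at most $1-1/n$, and by
Lemma~\ref{lem:ideal} it never falls below~$1/n$. Hence the tree is finite. The
lemma also gives $N_v\leq(1+cn)x_v$, and likewise for $M_v$ and $P_v$, so
by~\eqref{eq:local} the local cost at $v$ is $\O(x_vy_v+y_vz_v+z_vx_v)$. By
symmetry, it suffices to show that
\[
  S:=\sum_{\text{all nodes }v}y_vz_v=\O(N^{\omega_1-2}MP).
\]
For an inner node $v$, the definitions of $\rho$ and $\omega_1$ say that
\[
  \sum_{w\text{ child of }v}y_wz_w\geq\rho\,y_vz_v
  \qquad\text{and}\qquad
  \sum_{w\text{ child of }v}x_w^{\omega_1-2}y_wz_w=x_v^{\omega_1-2}y_vz_v.
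\]
We sum both relations over all inner nodes. The first gives $S\geq\rho(S-L)$,
where $L$ is the contribution of the leaves to~$S$. The second telescopes to
\begin{equation}\label{eq:leaves}
  \sum_{\text{leaves }v}x_v^{\omega_1-2}y_vz_v=N^{\omega_1-2}MP.
\end{equation}
Since $nx_v\geq1$ and $\omega_1>2$, it follows that
\[
  \Bigl(1-\frac1\rho\Bigr)S\leq L
  \leq\sum_{\text{leaves }v}(nx_v)^{\omega_1-2}y_vz_v=(nN)^{\omega_1-2}MP.
  \qedhere
\]
\end{proof}

The proof of Theorem~\ref{thm:KMW} is now complete. We add three short
complements. First, the matching lower bound~\cite[Theorem~9]{KMW} can be read
off from the same identity.

\begin{theorem}
Under the assumptions of Theorem~\ref{thm:main}, suppose also that
$\sum_i s_in_im_ip_i\leq nmp$. Then Algorithm~\ref{alg} performs at least
$\max(N^{\omega_1-2}MP,\,NM^{\omega_2-2}P,\,NMP^{\omega_3-2})$ multiplications.
\end{theorem}

\begin{proof}
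Evaluating the first sum in~\eqref{eq:omega} at $3$ shows that $\omega_1\leq3$.
So a leaf $v$ performs
$N_vM_vP_v\geq N_v^{\omega_1-2}M_vP_v\geq x_v^{\omega_1-2}y_vz_v$
multiplications. Now apply~\eqref{eq:leaves} and symmetry.
\end{proof}

Second, the assumption $\rho>1$ in Theorem~\ref{thm:main} is redundant. A
result of this kind for cyclically invariant restrictions
is~\cite[Proposition~11]{KMW}. The argument below is in the style of the
substitution method~\cite{BCS}.

\begin{proposition}\label{prop:rho}
Every shrinking restriction satisfies $\rho>1$.
\end{proposition}

\begin{proof}
Suppose that $\sum_i s_im_ip_i\leq mp$. Then the entries of all the matrices
$Y_{ij}(\B)$ are at most $mp$ linear forms on $K^{m\times p}$, so there is some
$\B\neq0$ at which at most one of them is nonzero. Fix this~$\B$. The products
$X_{ij}(\A)Y_{ij}(\B)$ then vanish outside one fixed column of one fixed
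product, and this column has $n_i<n$ entries. By~\eqref{eq:identity}, the
linear map $\A\mapsto\A\B$ has rank less than~$n$. But if $b$ is a nonzero
column of $\B$, then already $\A\mapsto\A b$ maps onto $K^n$, a contradiction.

Hence $\sum_i s_im_ip_i>mp$. The other two inequalities follow from the cyclic
symmetry of matrix multiplication tensors, which
turns~\eqref{eq:restriction} into a restriction
$\Tens{m,p,n}\leq\bigoplus_i s_i\odot\Tens{m_i,p_i,n_i}$.
\end{proof}

Third, for square matrices one can symmetrize as in~\cite{KMW}. The Kronecker
product of a shrinking restriction with its two cyclic shifts is the shrinking
restriction
\[
  \Tens{nmp,nmp,nmp}\leq\bigoplus_{i,j,k=1}^q s_is_js_k\odot
  \Tens{n_im_jp_k,\ m_ip_jn_k,\ p_in_jm_k}.
\]
For it, each of the three equations in~\eqref{eq:omega} factors into Romani's
equation
\[
  (nmp)^t=\Bigl(\sum_i s_in_i^{t-2}m_ip_i\Bigr)
          \Bigl(\sum_i s_in_im_i^{t-2}p_i\Bigr)
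          \Bigl(\sum_i s_in_im_ip_i^{t-2}\Bigr).
\]
Let $t=\omega_{\mathrm{sym}}$ be the solution. By Theorem~\ref{thm:main} and
Proposition~\ref{prop:rho}, the symmetrized restriction multiplies $N\times N$
matrices in $\O(N^{\omega_{\mathrm{sym}}})$ operations, for every fixed
threshold that is at least its constant~$c$.

\section{A Specific Decomposition}

We return to the restriction~\eqref{eq:666}, which was found by computer search
in~\cite{KMW} and whose existence we take from there. It has $\rho=147/36$ and
$c=5/2$. The three exponents coincide and solve
\[
  6^t=141+6\cdot2^{t-2},
\]
which gives $2.8018<t<2.8019$. As $1/(3-t)>5$, condition~\eqref{eq:large} asks
for
\[
  N_0\geq(3024/37)^{1/(3-t)}>81^5>3\cdot10^9.
\]
With such a threshold, Algorithm~\ref{alg} makes no recursive call unless all
three dimensions exceed three billion. Theorem~\ref{thm:main} shows that the
algorithm multiplies $N\times N$ matrices in $\O(N^{2.8019})$ operations for
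every fixed threshold $N_0\geq3$.

\end{document}
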